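\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{parskip}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\KK{\mathbb{K}}
\def\MM{\mathbb{M}}
\def\RR{\mathbb{R}}
\def\sgn{{\rm sgn}}
\def\dd{{\rm d}}
\def\ve{\varepsilon}
\def\vt{\vartheta}
\def\1{\mathbf{1}}

\begin{document}
\title{On the Price of Improving the Rate $\ve^{2/3}$\\ under Misspecification in Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal is observed in white Gaussian noise of level $\ve\to0$. The maximum
likelihood estimator built on a change-point model has the rate $\ve^2$ when
the real signal is a step, but only $\ve^{2/3}$ when it is smooth. We determine
how far another model can improve the second rate without losing the first. We
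allow all one-parameter models that do not depend on $\ve$ and are injective
and H\"older continuous in $L_2$. Real signals count as smooth if the
Kullback--Leibler distance grows at most quadratically. Every rate
$\ve^\gamma$, $\gamma<1$, is possible. The best asymptotic mean absolute error
for a step of height 2, maximized over its location, is then $L(\gamma)\ve^2$,
where $L(\gamma)\sim1/(16(1-\gamma))$ as $\gamma\to1$. For $\gamma=1$ the rate
$\ve^2$ is lost, and the loss is described by an integral test. For the
contraction of the posterior distribution the exponent $2/3$ cannot be improved
at all.
\end{abstract}

\section{Introduction}

Let the observations $X^T=(X_t,0\le t\le T)$ satisfy
\begin{equation}
\label{obs}
\dd X_t=S(\vt_0,t)\,\dd t+\ve\,\dd W_t,\qquad X_0=0,
\end{equation}
where $\vt_0\in\Theta=(\alpha,\beta)$, $0<\alpha<\beta<T$, and $\ve\to0$. The
statistician does not know the {\it real} signal $S$ and maximizes the
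likelihood of a {\it theoretical} signal $M(\vt,t)$. The result is the
pseudo-MLE $\hat\vt_\ve$.

Chernoyarov, Kutoyants and Trifonov \cite{CKT} studied this estimator when $M$
and $S$ differ in regularity. Their two basic examples involve the {\it step}
$\sgn(t-\vt)$ and the {\it linear signal} $t-\vt$. If $M$ is the step, the rate
of convergence is $\ve^2$ for the real step and $\ve^{2/3}$ for the real linear
signal. If $M$ is linear, it is $\ve$ for both. The optimal rates are $\ve^2$
and $\ve$ \cite{IH81}, so each choice loses a power of $\ve$ in one case. They
point out that $\ve^{2/3}$ is a poor rate and that trajectory fitting restores
the rate $\ve$. We ask whether some theoretical model is good in both cases.

The cube-root effect is also known for step functions fitted to smooth
regressions \cite{BY,BM}. Song, Banerjee and Kosorok \cite{SBK} describe the
passage between the two regimes when the fitted step is fixed and the real
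signal varies. Merkl and Mohammadi \cite{MM} prove cube-root lower bounds for
threshold estimation over nonparametric classes, and Arias-Castro and Zheng
\cite{AZ} study M-estimators for smooth and discontinuous templates. Closest to
our question is the work of Chernoyarov, Dachian and Kutoyants \cite{CDK}. They
show that the cusp model $|t-\vt|^\kappa$, $0<\kappa<1/2$, has the rate
$\ve^{2/(3-2\kappa)}$ on smooth signals (see \cite{CDK2} for misspecified cusps
in Poisson processes). We know of no earlier lower bound over the choice of the
theoretical model.

We consider all one-parameter models that do not depend on $\ve$ and are
injective and H\"older continuous in $L_2$. They need not be shifts of one
function or have any particular type of singularity. Suppose that the
pseudo-MLE has the rate $\ve^\gamma$ on some family of real signals for which
the Kullback--Leibler distance grows at most quadratically. Rates are required
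at every value of the parameter. The results are as follows.
\begin{enumerate}
\item Every $\gamma<1$ is compatible with the rate $\ve^2$ on the step. The
smallest possible value of
$\sup_{\vt_0}\limsup_{\ve\to0}\ve^{-2}(\Ex_{\vt_0}|\hat\vt_\ve-\vt_0|^p)^{1/p}$
on the step is equivalent, as $\gamma\to1$, to
\[
\frac{(\Ex|\xi|^{2p})^{1/p}}{16\,(1-\gamma)},\qquad \xi\sim{\cal N}(0,1).
\]
Odd cusp models attain this bound (Theorem \ref{T1}).
\item The value $\gamma=1$ is compatible with a rate $\varphi(\ve)$ on the
step, subject to two monotonicity conditions, if and only if
$\int_0^1\ve\,\varphi(\ve)^{-1}\dd\ve<\infty$. Thus $\ve^2\ln^{\nu}(1/\ve)$ is
possible exactly for $\nu>1$ (Theorem \ref{T2}).
\item If we ask instead that the posterior distribution contract at the rates
$\ve^\gamma$ and $\ve^{\gamma'}$ in the two cases, with $2/3\le\gamma<1$, the
exact restriction is $1/\gamma+2/\gamma'\ge5/2$. So the pair $(2/3,2)$ of the
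step model cannot be improved (Theorem \ref{T3}).
\end{enumerate}

These are bounds for the method of \cite{CKT}, that is, for inference from one
fixed likelihood. They are not bounds for all estimators: one can test which of
two known families is present and then use its true MLE. The obstruction is
geometric. To locate a jump, the curve $\vt\mapsto M(\vt,\cdot)$ must bend at
every scale, and a good rate on smooth signals requires it to be almost
Lipschitz. A similar conflict underlies the theorem of Bishop and Jones
\cite{BJ} that uniformly wiggly continua have dimension greater than one.

\section{Auxiliary results}

We write $M(\vt)=M(\vt,\cdot)$ and $S(\vt_0)=S(\vt_0,\cdot)$, and denote by
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ the scalar product and the norm of
$L_2(0,T)$. All theoretical models below satisfy the following conditions.

{\it Conditions ${\cal M}$.}
\begin{enumerate}
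\item {\it The map $M:[\alpha,\beta]\to L_2(0,T)$ is injective and does not
depend on $\ve$.}
\item {\it For some $H_0>0$ and $C<\infty$ we have
$\|M(x)-M(y)\|\le C|x-y|^{H_0}$.}
\end{enumerate}

The Gaussian process $Z(\vt)=\int_0^TM(\vt,t)\,\dd W_t$ then has a continuous
version. The pseudo-likelihood ratio is $\exp\{\ve^{-2}Y(\vt)\}$, where
\begin{equation}
\label{Y}
Y(\vt)=\int_0^TM(\vt,t)\,\dd X_t-c(\vt),\qquad c(\vt)=\tfrac12\|M(\vt)\|^2 .
\end{equation}
The proofs of the lower bounds use only the continuity of $c$. By \eqref{obs},
\begin{align*}
Y(\vt)-Y(\vt_0)&=\ve\,[Z(\vt)-Z(\vt_0)]-D_S(\vt,\vt_0),\\
D_S(\vt,\vt_0)&=\langle M(\vt_0)-M(\vt),S(\vt_0)\rangle-c(\vt_0)+c(\vt).
\end{align*}
Note that $2D_S(\vt,\vt_0)=\Phi(\vt)-\Phi(\vt_0)$, where
$\Phi(\vt)=\|M(\vt)-S(\vt_0)\|^2$ is proportional to the Kullback--Leibler
distance. When $S$ is the step we write simply $D$. In this case
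\begin{equation}
\label{sym}
D(x+h,x)+D(x,x+h)=2\int_x^{x+h}[M(x,t)-M(x+h,t)]\,\dd t,\qquad h>0 .
\end{equation}

Let $\hat\vt_\ve$ be the smallest maximizer of $Y$ on $[\alpha,\beta]$. Given a
prior distribution $\pi$ on $[\alpha,\beta]$, let $\Pi_\ve$ be the probability
measure proportional to $\exp\{\ve^{-2}Y(\vt)\}\pi(\dd\vt)$, and let
$\vt^*_\ve$ be a random point with the law $\Pi_\ve$. We say that an estimator
$\bar\vt_\ve$ {\it has the rate $\varphi(\ve)$ on the family $S$} if
$\bar\vt_\ve-\vt_0=O_{\Pb}(\varphi(\ve))$ as $\ve\to0$ for each $\vt_0$. No
uniformity in $\vt_0$ is required. For $\vt_\ve^*$ this is the usual rate of
posterior contraction. We use the same Wiener process $W$ for all $\ve$ and all
real signals.

A family $S(\vt_0)$, with $\vt_0$ in an open interval $\Theta_0\subset\Theta$,
is called {\it smooth} (for $M$) if it satisfies the following conditions.

{\it Conditions ${\cal S}$.}
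\begin{enumerate}
\item {\it The map $S:\Theta_0\to L_2(0,T)$ is continuous.}
\item {\it For some $C_S$ and all $\vt,\vt_0\in\Theta_0$ we have
$0\le D_S(\vt,\vt_0)\le C_S(\vt-\vt_0)^2$.}
\end{enumerate}
The second condition holds if each real signal is labelled by the point of
minimum of its function $\Phi$ and $\ddot\Phi$ is uniformly bounded. Quadratic
behavior of $\Phi$ is also the setting of Theorems 1 and 2 in \cite{CKT}.

Pointwise rates are uniform on some interval. Indeed, let $S$ be continuous in
$L_2$, as both the step and the smooth families are. For fixed $\ve$ the law of
$X^T$ is continuous in $\vt_0$ in total variation. Hence
$\Pb_{\vt_0}(|\bar\vt_\ve-\vt_0|>z)$ is lower semicontinuous in $\vt_0$, and
for each integer $k\ge1$ the set of $\vt_0$ satisfying
\begin{equation}
\label{baire}
\Pb_{\vt_0}\bigl(|\bar\vt_\ve-\vt_0|>k\varphi(\ve)\bigr)\le\tfrac1{12}
\qquad\text{for all }\ve\le1/k
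\end{equation}
is closed. If $\bar\vt_\ve$ has the rate $\varphi$, these sets cover the
parameter set. By Baire's theorem, each interval of parameters contains a
closed interval on which \eqref{baire} holds with one $k$. Intervals always
have positive length.

\begin{lemma}
\label{L1}
Let $2/3\le\gamma\le1$ and $H=2-1/\gamma$. If $\hat\vt_\ve$ or $\vt^*_\ve$ has
the rate $\ve^\gamma$ on a smooth family, then there are an interval
$\KK\subset\Theta$ and a constant $A$ such that
\begin{equation}
\label{hol}
\|M(x)-M(y)\|\le A|x-y|^H,\qquad x,y\in\KK .
\end{equation}
\end{lemma}
{\bf Proof.} Choose $\KK$ and $k$ as in \eqref{baire}. Let $\omega(r)$ be the
modulus of continuity of $M$ on $\KK$, and fix $K\ge3$ with
$2K^{-\min(H,H_0)}<1$. Take $x<y$ in $\KK$ with $r=y-x$ small. Put
$I_0=[x,x+r/K]$ and $I_1=[y-r/K,y]$, denote their midpoints by $\vt_0,\vt_1$,
and define $\ve$ by $k\ve^\gamma=r/(2K)$. According to the estimator, set
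\[
\Delta(Y)=\max_{I_1}Y-\max_{I_0}Y\qquad\text{or}\qquad
\Delta(Y)=\ve^2\ln\frac{\Pi_\ve(I_1)}{\Pi_\ve(I_0)} .
\]
In the second case both intervals have positive prior mass by \eqref{baire}. In
both cases, for any continuous function $g$,
\begin{equation}
\label{mon}
\min_{I_1}g-\max_{I_0}g\le\Delta(Y+g)-\Delta(Y)\le\max_{I_1}g-\min_{I_0}g .
\end{equation}
Let $\Delta_i$ be the value of $\Delta(Y)$ for the real signal $S(\vt_i)$.
Under this signal, with probability at least $3/4$, we have
$\hat\vt_\ve\in I_i$ in the first case and $\Pi_\ve(I_i)\ge2/3$ in the second
(by Markov's inequality). Therefore $\Delta_0\le0\le\Delta_1$ with probability
at least $1/2$. Conditions ${\cal S}$ and \eqref{mon} give
$\Delta_1-\Delta_0\le2C_Sr^2$, so
\begin{equation}
\label{conc}
\Pb\bigl(-2C_Sr^2\le\Delta_0\le0\bigr)\ge\tfrac12 .
\end{equation}

Suppose that $d=\|M(y)-M(x)\|-2\omega(r/K)>0$. Let $f$ be the unit vector in
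the direction of $M(y)-M(x)$, and let $\xi=\int f\,\dd W$. Then
$Z(\vt)=\xi\langle M(\vt),f\rangle+Z^\perp(\vt)$, with $Z^\perp$ independent of
$\xi$. By \eqref{mon}, for fixed $Z^\perp$ the variable $\Delta_0$ increases in
$\xi$ with slope at least $\ve d$. The density of $\xi$ is less than $1/2$, so
the probability in \eqref{conc} is at most $C_Sr^2/(\ve d)$. Hence
$d\le2C_Sr^2/\ve=C'r^H$. We have shown that
\[
\omega(r)\le C'r^H+2\omega(r/K)
\]
for all small $r$. Since $2K^{-H}<1$ and $2^j\omega(rK^{-j})\to0$, iteration
gives \eqref{hol}. \hfill$\square$

The next lemma is the envelope formula of convex analysis, with the noise level
as the parameter.

\begin{lemma}
\label{L2}
Let the real signal be the step at $\vt_0$, and let $\hat\vt_\ve\to\vt_0$ in
probability. Then $D(\cdot,\vt_0)\ge0$ and, almost surely, for all $\vt$ and
$\ve>0$,
\begin{equation}
\label{env}
D(\vt,\vt_0)\ge\int_0^\infty\bigl[Z(\vt)-Z(\hat\vt_s)\bigr]_+\dd s
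\ge\ve\bigl[Z(\vt)-Z(\hat\vt_\ve)\bigr].
\end{equation}
\end{lemma}
{\bf Proof.} The function $F(s)=\max_\vt\{sZ(\vt)-D(\vt,\vt_0)\}$ is convex and
Lipschitz. For $s>0$ the maximum is attained at $\hat\vt_s$. Consistency gives
$F(0)=0$, that is, $D(\cdot,\vt_0)\ge0$. The number $Z(\hat\vt_s)$ is a
subgradient of $F$ at $s$. Hence it is nondecreasing in $s$, and
\[
D(\vt,\vt_0)\ge\ve Z(\vt)-F(\ve)=\int_0^\ve\bigl[Z(\vt)-Z(\hat\vt_s)\bigr]\dd s .
\]
The integrand is nonincreasing. Taking the supremum over $\ve$ gives the first
inequality in \eqref{env}, and the same monotonicity gives the second.
\hfill$\square$

For the upper bounds we need a standard estimate.

\begin{lemma}
\label{L3}
Let $U$ be a continuous centered Gaussian process on an interval containing
$0$, with $U(0)=0$ and $\Ex[U(v)-U(v')]^2\le|v-v'|^{2H}$, $1/2\le H\le1$. Then
\[
\zeta=\sup_v\frac{|U(v)|}{(1\vee|v|)^{H+1/4}}
\]
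satisfies $\Ex\zeta^q\le C_q$ for every $q\ge1$, where $C_q$ depends only on
$q$.
\end{lemma}
{\bf Proof.} For $|v|,|v'|\le1$ the increments of $2^{-jH}U(2^jv)$ have
variances at most $2|v-v'|$. By Kolmogorov's criterion the $L_q$-norm of
$\sup_{|v|\le2^j}|U(v)|$ is at most $C_q'2^{jH}$. Multiply by
$2^{-(j-1)(H+1/4)}$ and sum over $j\ge0$. \hfill$\square$

\section{Main results}

Denote by $\MM(\gamma)$ the class of models satisfying Conditions ${\cal M}$
whose pseudo-MLE has the rate $\ve^\gamma$ on at least one smooth family. For
$p>0$ put
\[
R_p(M)=\sup_{\vt_0\in\Theta}\limsup_{\ve\to0}\ve^{-2}
\bigl(\Ex_{\vt_0}|\hat\vt_\ve-\vt_0|^p\bigr)^{1/p},\qquad
L_p(\gamma)=\inf_{M\in\MM(\gamma)}R_p(M),
\]
where the real signal under $\Ex_{\vt_0}$ is the step $\sgn(t-\vt_0)$. The
lower bounds below hold whichever smooth family is used. All our examples use
the linear family $t-\vt_0$.

\subsection{Cusp versus smooth and discontinuous}

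Fix $0<b<\min(\alpha,T-\beta)$. Let $M(\vt,t)=m(t-\vt)$, where $m$ is odd,
nondecreasing and equal to a positive constant on $[b,\infty)$. Then
$\|M(\vt)\|$ does not depend on $\vt$. For a real signal $s(t-\vt_0)$ we get
\[
D_S(\vt_0+u,\vt_0)=\int_\RR[m(t)-m(t-u)]\,s(t)\,\dd t
=\int_\RR\int_v^{v+u}s(t)\,\dd t\,\dd m(v).
\]
The measure $\dd m$ is symmetric. So, for the linear signal and for the step
respectively,
\begin{equation}
\label{drift}
D_S(\vt_0+u,\vt_0)=m(b)\,u^2,\qquad D(\vt_0+u,\vt_0)=2\int_0^{|u|}m(t)\,\dd t .
\end{equation}
In particular $M$ is injective and the linear family is smooth for $M$.

{\bf Example 1.} For $0\le\kappa<1/2$ let $M_\kappa$ be the model with
\[
m(t)=\sgn(t)\,(|t|\wedge b)^\kappa .
\]
The value $\kappa=0$ gives the step model. Put $H=\kappa+1/2$ and
\[
\Gamma_\kappa^2=\int_\RR\bigl[\sgn(t+1)|t+1|^\kappa-\sgn(t)|t|^\kappa\bigr]^2\dd t,
\qquad
v_\kappa=\arg\max_{v\in\RR}\Bigl[W^H(v)-\frac{|v|^{1+\kappa}}{1+\kappa}\Bigr],
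\]
where $W^H$ is a two-sided fractional Brownian motion. The exponent $\gamma$ in
the next proposition is the one found in \cite{CDK} for even cusps. What
matters here is that the rate on the step remains $\ve^2$ for every $\kappa$.

\begin{proposition}
\label{P1}
We have $M_\kappa\in\MM(\gamma)$ with $\gamma=2/(3-2\kappa)$. If the real
signal is the step, then
\[
\ve^{-2}(\hat\vt_\ve-\vt_0)\Longrightarrow\tfrac14\Gamma_\kappa^2\,v_\kappa
\]
with convergence of all absolute moments. As $\kappa\to1/2$ we have
$(1-\gamma)\Gamma_\kappa^2\to1/4$, and $v_\kappa\Longrightarrow\xi|\xi|$ with
convergence of all absolute moments, where $\xi\sim{\cal N}(0,1)$.
\end{proposition}
{\bf Proof.} Truncation does not increase increments, so
$\|M_\kappa(x)-M_\kappa(y)\|\le\Gamma_\kappa|x-y|^H$. For any $\phi>0$ the
process
\begin{equation}
\label{U}
U(v)=\frac{Z(\vt_0+\phi v)-Z(\vt_0)}{\Gamma_\kappa\phi^H}
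\end{equation}
therefore satisfies the conditions of Lemma \ref{L3}. Put
$\hat v=(\hat\vt_\ve-\vt_0)/\phi$.

For the linear signal take $\phi=\ve^\gamma$, so that $\ve\phi^H=\phi^2$. By
\eqref{drift}, $\hat v$ maximizes $\Gamma_\kappa U(v)-b^\kappa v^2$. The
maximum is nonnegative, hence
$|\hat v|\le1\vee(\Gamma_\kappa b^{-\kappa}\zeta)^{4/3}$. Thus
$M_\kappa\in\MM(\gamma)$.

For the step take $\phi=\ve^2\Gamma_\kappa^2/4$. Then $\hat v$ maximizes
$U(v)-d(v)$, where $d(v)=\phi^{-1-\kappa}\int_0^{\phi|v|}m(t)\,\dd t$. We have
$d(v)=|v|^{1+\kappa}/(1+\kappa)$ for $|v|\le b/\phi$. On the whole range,
$d(v)\ge\frac23\sqrt{b/T}\,|v|^{H+1/2}$. So $|\hat v|\le1\vee(C\zeta)^4$, and
all moments of $\hat v$ are bounded uniformly in $\ve$ and $\kappa$.

As $\ve\to0$, dominated convergence gives $\Ex[U(v)-U(v')]^2\to|v-v'|^{2H}$.
Together with Kolmogorov's tightness criterion, this shows that $U$ converges
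in law to $W^H$, uniformly on compacts. We use two facts from \cite[Lemma 2.6,
Theorem 2.7]{KP}. A continuous Gaussian process with nondegenerate increments
has almost surely at most one maximizer. Tight maximizers converge in law if
the processes converge in law, uniformly on compacts, to a continuous process
that tends to $-\infty$ and has a unique maximizer. Hence
$\hat v\Longrightarrow v_\kappa$, and the moments converge.

As $\kappa\to1/2$, the process $W^H(v)$ converges in the same sense to $\xi v$,
and the moments of $v_\kappa$ stay bounded. The unique maximizer of
$\xi v-\frac23|v|^{3/2}$ is $\xi|\xi|$, which gives the limit of $v_\kappa$.
Finally, $\kappa(t+1)^{\kappa-1}\le(t+1)^\kappa-t^\kappa\le\kappa t^{\kappa-1}$
for $t\ge1$. Therefore $\Gamma_\kappa^2=2\kappa^2/(1-2\kappa)+O(1)$, while
$1-\gamma=(1-2\kappa)/(3-2\kappa)$. \hfill$\square$

\subsection{Arbitrary model versus smooth and discontinuous}

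In Example 1 the constant in front of $\ve^2$ grows as $\gamma\to1$. To first
order, no model has a smaller constant.

\begin{theorem}
\label{T1}
Let $p>0$. Then $L_p(\gamma)<\infty$ for $2/3\le\gamma<1$, and
\[
\lim_{\gamma\uparrow1}\,(1-\gamma)\,L_p(\gamma)
=\frac1{16}\bigl(\Ex|\xi|^{2p}\bigr)^{1/p},\qquad\xi\sim{\cal N}(0,1).
\]
\end{theorem}
{\bf Proof.} Finiteness and the upper bound follow from Proposition \ref{P1}.
For the lower bound we select a piece of the curve $M$ that is almost straight.
On this piece the drift $D$ is small (Lemma \ref{L5}) and the noise is almost
linear (Lemma \ref{L6}). Lemma \ref{L2} then forces a large error.

Put $\eta=1/\gamma-1$, so that $H=1-\eta$ in Lemma \ref{L1} and
$\eta\sim1-\gamma$. Throughout the proof $\eta$ is small. The symbols $o(1)$
and $\sim$ refer to $\eta\to0$ and are uniform over the models, and $C$ denotes
absolute constants.

Let $M\in\MM(\gamma)$ and $R_p(M)<R<\infty$. For fixed $\ve$ the function
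$\Ex_{\vt_0}|\hat\vt_\ve-\vt_0|^p$ is continuous in $\vt_0$. By Baire's theorem
we can shrink the interval $\KK$ of Lemma \ref{L1} and find $\ve_0>0$ such that
this function is at most $R^p\ve^{2p}$ for all $\vt_0\in\KK$ and $\ve\le\ve_0$.

Consider the quotient $\|M(x_1)-M(x_0)\|/(x_1-x_0)^H$ over the pairs in $\KK$
with $0<x_1-x_0\le\ve_0^2$. Its supremum is finite and positive. Choose a pair
for which the quotient is at least $e^{-\eta}$ times the supremum. Put
$r=x_1-x_0$ and $\lambda=\|M(x_1)-M(x_0)\|$. Replace $M$, $c$, $W$ and $\ve$ by
\[
\frac{\sqrt r}{\lambda}M(x_0+r\vt,x_0+rt),\qquad
\frac{c(x_0+r\vt)}{\lambda\sqrt r},\qquad
\frac{W_{x_0+rt}-W_{x_0}}{\sqrt r},\qquad\frac{\ve}{\sqrt r}.
\]
This divides $Y$ by $\lambda\sqrt r$, takes steps to steps, and preserves
$\ve^{-2}(\hat\vt_\ve-\vt_0)$. The new time and parameter intervals contain
$[0,1]$. Keeping the old notation, we now have, for $x,y\in[0,1]$,
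\begin{gather}
\|M(1)-M(0)\|=1,\qquad\|M(x)-M(y)\|\le e^\eta|x-y|^{1-\eta},\label{norm}\\
\Ex_x|\hat\vt_\ve-x|^p\le R^p\ve^{2p},\qquad0<\ve\le1 .\label{risk}
\end{gather}

Introduce the notation
\[
f=M(1)-M(0),\qquad N(x)=M(x)-M(0)-xf,\quad0\le x\le1,
\]
and let $N(x)=0$ outside $[0,1]$. The function $N$ is continuous on $\RR$.
Further, put
\[
n=\eta^{-1/4},\qquad h_0=e^{-n},\qquad\mu(h)^2=(9/h)^{2\eta}-1,\qquad
\mu_0=\mu(h_0)\sim\sqrt{2\eta n}.
\]
On $(0,1]$ the function $\mu(h)$ decreases. The function $h\mu(h)$ increases
there, because $(1-\eta)9^{2\eta}\ge1$.

\begin{lemma}
\label{L4}
For $0<h\le1$ we have $\int_\RR\|N(x+h)-N(x)\|^2\,\dd x\le h^2\mu(h)^2$.
\end{lemma}
{\bf Proof.} For $x\in[0,h)$ the points $x+jh$, $j\in\mathbb Z$, divide $[0,1]$
into $q\le3/h$ intervals of lengths $l_i\le h$. Let $\Delta_iM$ and $\Delta_iN$
be the increments over these intervals. Since $\sum_i\Delta_iM=f$ and
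$\|f\|=1$, relation \eqref{norm} and concavity give
\[
\sum_i\frac{\|\Delta_iN\|^2}{l_i}=\sum_i\frac{\|\Delta_iM\|^2}{l_i}-1
\le e^{2\eta}\sum_il_i^{1-2\eta}-1\le(eq)^{2\eta}-1\le\mu(h)^2 .
\]
Hence $\sum_j\|N(x+jh+h)-N(x+jh)\|^2\le h\mu(h)^2$. Integrate over
$x\in[0,h)$. \hfill$\square$

For $x\in G=[\eta,1-\eta]$ define the deterministic quantities
\[
J_\pm(x)=\int_{h_0}^{\eta}D(x\pm h,x)\,h^{-5/2}\,\dd h .
\]

\begin{lemma}
\label{L5}
We have $\int_G[J_+(x)+J_-(x)]\,\dd x\le(1+o(1))\frac{16}3\,n\sqrt\eta$.
\end{lemma}
{\bf Proof.} By Lemma \ref{L2}, $D\ge0$. So by \eqref{sym} the integral is at
most $B(M)$, where $B$ is the linear functional
\[
B(M)=2\int_{h_0}^\eta\int_0^{1-h}\int_x^{x+h}[M(x,t)-M(x+h,t)]\,\dd t\,\dd x\,
\frac{\dd h}{h^{5/2}} .
\]
Put $\bar N(x)=h_0^{-1}\int_0^{h_0}N(x+v)\,\dd v$ and write
\[
M(x)=M(0)+xf+[N(x)-\bar N(x)]+\bar N(x).
\]
The first term contributes nothing. Since $\int_0^1|f|\,\dd t\le1$, the second
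contributes at most $2\int_0^\eta h^{-1/2}\dd h=4\sqrt\eta$. By Lemma \ref{L4},
$\int_0^1\|N(x)-\bar N(x)\|\,\dd x\le h_0\mu_0$. Hence the third term
contributes at most
\[
2\int_{h_0}^\infty\sqrt h\cdot2h_0\mu_0\,h^{-5/2}\dd h=4\mu_0 .
\]
Both bounds are $o(n\sqrt\eta)$.

The derivative of $\bar N$ is $\psi(y)=[N(y+h_0)-N(y)]/h_0$, and
$\int_0^1\|\psi(y)\|\,\dd y\le\mu_0$ by Lemma \ref{L4}. The set of $x$ for
which both $y$ and $t$ lie in $[x,x+h]$ has measure $(h-|t-y|)_+$. Therefore
\begin{gather*}
B(\bar N)\le\int_0^1\!\!\int|\psi(y,t)|\,g(t-y)\,\dd t\,\dd y
\le\mu_0\|g\|_{L_2(\RR)},\\
g(v)=2\int_{h_0}^\eta(h-|v|)_+\,h^{-5/2}\dd h .
\end{gather*}
We have the identity
\begin{equation}
\label{43}
\int_0^\infty(h-w)_+\,h^{-5/2}\dd h=\tfrac43\,w^{-1/2},\qquad w>0 .
\end{equation}
It gives $g(v)\le\frac83|v|^{-1/2}$. Also $g(v)\le4h_0^{-1/2}$, and $g(v)=0$
for $|v|>1$. Thus $\|g\|_{L_2(\RR)}^2\le32+\frac{128}9n$. It remains to note
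that $\mu_0\,(32+\frac{128}9n)^{1/2}\sim\frac{16}3n\sqrt\eta$.
\hfill$\square$

On $[0,1]$ we have $Z(x)=Z(0)+\xi x+Q(x)$, where
$\xi=\int f\,\dd W\sim{\cal N}(0,1)$ and $Q(x)=\int N(x,t)\,\dd W_t$. Put
\[
\rho(x)=\sup_{|u|\le1}\frac{|Q(x+u)-Q(x)|}{|u|\vee h_0}.
\]

\begin{lemma}
\label{L6}
We have $\Ex\int_\RR\rho(x)^2\,\dd x\le C\sqrt\eta$.
\end{lemma}
{\bf Proof.} For $h_0\le2^{-j}\le1$ let
$\Omega_j(x)=\sup_{|u|\le2^{-j}}|Q(x+u)-Q(x)|$. The binary expansion of $|u|$
shows that
\[
\Omega_j(x)\le\sum_{l\ge0}\ \max_{-2^l\le i<2^l}
\bigl|Q(x+(i+1)2^{-j-l})-Q(x+i2^{-j-l})\bigr| .
\]
Bound the square of each maximum by the sum of the squares. Lemma \ref{L4} and
Minkowski's inequality give
\[
2^j\Bigl(\Ex\int_\RR\Omega_j(x)^2\dd x\Bigr)^{1/2}
\le\sqrt2\sum_{l\ge0}2^{-l/2}\mu(h_02^{-l})\le C\sqrt{\eta n}.
\]
Here we used $\mu(h)^2\le2\eta\ln(9/h)\,(9/h)^{2\eta}$, which implies
$\mu(h_02^{-l})\le C\sqrt{\eta n(1+l)}\,2^{l/4}$ for $\eta\le1/4$. Now
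$\rho\le2\max_j2^j\Omega_j$, and there are at most $Cn$ values of $j$. So
$\Ex\int\rho^2\dd x\le C\eta n^2=C\sqrt\eta$. \hfill$\square$

We return to the theorem. Let the true value be $x\in G$ and suppose that
$|\xi|>\rho(x)$. Put
\[
\sigma=\sgn\,\xi,\qquad a_\pm=|\xi|\pm\rho(x),\qquad
w_\ve=|\hat\vt_\ve-x|\vee h_0 .
\]
For $h_0\le h\le\eta$ and all $\ve>0$,
\[
\bigl[Z(x+\sigma h)-Z(\hat\vt_\ve)\bigr]_+\ge(a_-h-a_+w_\ve)_+ .
\]
Indeed, if $w_\ve>\eta$, the right side is zero. Otherwise
$\hat\vt_\ve\in[0,1]$, so that $Z(\hat\vt_\ve)-Z(x)\le a_+w_\ve$, while
$Z(x+\sigma h)-Z(x)\ge a_-h$.

The right side vanishes for $h\le h_0$. Its integral against $h^{-5/2}$ over
$h>\eta$ is at most $2|\xi|\eta^{-1/2}$. Hence \eqref{env} and \eqref{43} yield
\begin{align*}
J_\sigma(x)&\ge\int_{\sqrt{h_0}}^\eta\int_{h_0}^\eta
(a_-h-a_+w_\ve)_+\,h^{-5/2}\dd h\,\dd\ve\\
&\ge\frac43\Bigl(\frac{a_-^3}{a_+}\Bigr)^{1/2}
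\int_{\sqrt{h_0}}^\eta w_\ve^{-1/2}\dd\ve-2|\xi|\sqrt\eta .
\end{align*}
Let $\ell=\ln(\eta/\sqrt{h_0})\sim n/2$, let $\nu$ be the probability measure
$\dd\ve/(\ell\ve)$ on $[\sqrt{h_0},\eta]$, and put
$\bar J=3J_\sigma(x)/(16\,\ell\sqrt\eta)$. The last inequality becomes
\[
\int\Bigl(\frac{16\eta\,w_\ve}{\ve^2}\Bigr)^{-1/2}\nu(\dd\ve)
\le\Bigl(\frac{a_+}{a_-^3}\Bigr)^{1/2}\Bigl(\bar J+\frac{3|\xi|}{8\ell}\Bigr).
\]
By Jensen's inequality for the convex function $z^{-2p}$,
\begin{equation}
\label{path}
\int\Bigl(\frac{16\eta\,w_\ve}{\ve^2}\Bigr)^{p}\nu(\dd\ve)
\ge\Bigl(\frac{a_-^3}{a_+}\Bigr)^{p}\Bigl(\bar J+\frac{3|\xi|}{8\ell}\Bigr)^{-2p}.
\end{equation}

Now let $x$ be uniform on $G$ and independent of $W$. On the support of $\nu$
we have $h_0\le\ve^2$. So by \eqref{risk} the expectation of the left side of
\eqref{path} is at most $(16\eta)^p(R^p+1)$. The variable $\bar J$ is a
function of $(x,\sigma)$, so it is independent of $|\xi|$. By Lemma \ref{L5},
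\[
\Ex\bar J\le(1+o(1))\,\frac n{2\ell}=1+o(1).
\]
Fix $\delta\in(0,1)$ and let $E=\{\delta\le|\xi|\le1/\delta\}$. For small
$\eta$, on $E\cap\{\rho(x)\le\delta^2\}$ inequality \eqref{path} applies, and
its right side is at least
\[
\frac{(1-\delta)^{3p}}{(1+\delta)^p}\,|\xi|^{2p}\,(\bar J+\delta)^{-2p}.
\]
On $E$ this expression is at most $\delta^{-4p}$, and
$\Pb(\rho(x)>\delta^2)=o(1)$ by Lemma \ref{L6}. Using independence and Jensen's
inequality once more, we obtain
\[
(16\eta)^p(R^p+1)\ge\frac{(1-\delta)^{3p}}{(1+\delta)^{3p}}\,
\Ex\bigl[|\xi|^{2p}\1_E\bigr]-o(1).
\]
The right side does not depend on $M$ or $R$, so we may replace $R$ by
$L_p(\gamma)$. Letting $\eta\to0$ and then $\delta\to0$ completes the proof.
\hfill$\square$

\subsection{Regular versus discontinuous}

We turn to the endpoint $\gamma=1$. Let $\varphi:(0,1]\to(0,\infty)$ satisfy
the following conditions.

{\it Conditions ${\cal R}$.}
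\begin{enumerate}
\item {\it The function $\varphi$ is nondecreasing and $\varphi(0+)=0$.}
\item {\it The function $\varphi(\ve)/\ve^2$ is nonincreasing.}
\end{enumerate}

{\bf Example 2.} Multiply $\varphi$ by a constant so that $\varphi(1)=b$. Take
$M(\vt,t)=m(t-\vt)$, where $m$ is a mixture of linear fronts of half-widths
$\varphi(s)$:
\[
m(t)=\sgn(t)\int_0^1\min\Bigl(\frac{|t|}{\varphi(s)},1\Bigr)\dd s .
\]
The Fisher information of this model is
\[
\mathbb I=\int_\RR m'(t)^2\dd t
=\int_0^1\!\!\int_0^1\frac{2\,\dd s\,\dd s'}{\varphi(s)\vee\varphi(s')}
=4\int_0^1\frac{s}{\varphi(s)}\,\dd s .
\]
The same integral decides the question for all models.

\begin{theorem}
\label{T2}
Under Conditions ${\cal R}$ the following statements are equivalent.
\begin{enumerate}
\item[(i)] $\int_0^1\ve\,\varphi(\ve)^{-1}\dd\ve<\infty$.
\item[(ii)] For some $M\in\MM(1)$ the pseudo-MLE has the rate $\varphi(\ve)$ on
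the step.
\item[(iii)] For some $M$ satisfying Conditions ${\cal M}$ with $H_0=1$ the
pseudo-MLE has the rate $\varphi(\ve)$ on the step.
\end{enumerate}
\end{theorem}
{\bf Proof.} Suppose (i) and take the model of Example 2. Then
$\|M(x)-M(y)\|\le\sqrt{\mathbb I}\,|x-y|$. So Lemma \ref{L3} applies to the
process \eqref{U} with $H=1$ and $\sqrt{\mathbb I}$ in place of
$\Gamma_\kappa$. As in Proposition \ref{P1}, the rate on the linear family is
$\ve$.

For the step take $\phi=\varphi(\ve)$, and note that $m(\varphi(s))\ge s$. If
$1\le v\le\ve^{-2}$, then $\phi v\ge\varphi(\ve\sqrt v)$ and hence
$m(\phi v)\ge\ve\sqrt v$. If $\ve^{-2}<v\le T/\phi$, then $m(\phi v)=1$ and
$\ve^2v\le T/b$, because $\phi\ge b\ve^2$. By \eqref{drift}, for some $c_1>0$
and all admissible $|v|\ge2$,
\[
Y(\vt_0+\phi v)-Y(\vt_0)\le\ve\phi\bigl[\sqrt{\mathbb I}\,\zeta|v|^{5/4}-c_1|v|^{3/2}\bigr].
\]
Thus $|\hat\vt_\ve-\vt_0|\le\phi\,[2\vee(\sqrt{\mathbb I}\,\zeta/c_1)^4]$,
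which proves (ii) and (iii).

Conversely, suppose (ii) or (iii). Then $M$ is Lipschitz on an interval $\KK$,
by Lemma \ref{L1} or by assumption. On $\KK$ it is the integral of a bounded
derivative $\dot M(y)\in L_2$. Put
$\Psi_y(h)=\int_{|t-y|\le h}|\dot M(y,t)|\,\dd t$. Hardy's inequality
\cite[Theorem 327]{HLP} states that
$\int_0^\infty(h^{-1}\int_0^hg)^2\dd h\le4\int_0^\infty g^2$. It gives
\[
\int_0^\infty\Psi_y(h)^2h^{-2}\dd h\le8\|\dot M(y)\|^2 .
\]
Let $x,x+h\in\KK$. By Lemma \ref{L2} and \eqref{sym}, both $D(x+h,x)$ and
$D(x,x+h)$ lie between $0$ and $2\int_x^{x+h}\Psi_y(h)\,\dd y$. The integral in
$x$ of the square of this bound is at most $4h^2\int_\KK\Psi_y(h)^2\dd y$.
Hence, for almost every $\vt_0\in\KK$,
\begin{equation}
\label{rel}
\int_\KK\frac{D(\vt,\vt_0)^2}{(\vt-\vt_0)^4}\,\dd\vt<\infty .
\end{equation}

By the stochastic Fubini theorem, $Z$ is absolutely continuous on $\KK$ with
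derivative $\dot Z(y)=\int\dot M(y,t)\,\dd W_t$. So for almost every $\vt_0$ it
is almost surely differentiable at $\vt_0$ with this derivative. Since $M$ is
injective, $\dot M\ne0$ on a set of positive measure. We can therefore fix an
interior point $\vt_0$ of $\KK$ at which \eqref{rel} holds and $Z$ has almost
surely a nonzero derivative.

Let $\sigma$ be the sign of this derivative. There are random positive numbers
$a,a',h_1$ such that $\vt_0\pm h_1\in\KK$ and
\[
Z(\vt_0+\sigma h)-Z(\vt_0)\ge2ah,\qquad Z(\vt)-Z(\vt_0)\le a'|\vt-\vt_0|
\]
for $0<h\le h_1$ and all $\vt$. Put $u_\ve=a'|\hat\vt_\ve-\vt_0|/a$. If
$u_\ve\le h\le h_1$, then \eqref{env} gives
$\ve\le D(\vt_0+\sigma h,\vt_0)/(ah)$. Consequently,
\[
\int_0^12\ve\,\1_{\{u_\ve\le h\}}\dd\ve\le
\frac{D(\vt_0+\sigma h,\vt_0)^2}{a^2h^2},\qquad0<h\le h_1 .
\]
Multiply by $h^{-2}$ and integrate over $(0,h_1)$. The left side becomes
$\int_0^12\ve\,(u_\ve^{-1}-h_1^{-1})_+\dd\ve$, and the right side is finite by
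\eqref{rel}. Thus
\[
\Lambda=\int_0^1\frac{\ve\,\dd\ve}{|\hat\vt_\ve-\vt_0|}<\infty\qquad
\text{almost surely.}
\]
Choose $K\ge1$ so large that $\Pb(\Lambda\le K)\ge3/4$ and
$\Pb(|\hat\vt_\ve-\vt_0|\le K\varphi(\ve))\ge3/4$ for $\ve\le1/K$. Then
\[
K\ge\Ex\bigl[\Lambda\1_{\{\Lambda\le K\}}\bigr]
\ge\frac1{2K}\int_0^{1/K}\frac{\ve}{\varphi(\ve)}\,\dd\ve ,
\]
which proves (i). \hfill$\square$

{\bf Remark 1.} Taking $\varphi(\ve)=\ve^2$, we see that no model in $\MM(1)$
has the rate $\ve^2$ on the step. Theorem 2 of \cite{CKT} gives the rate $\ve$
on a discontinuous signal when the theoretical model is twice differentiable.
With finite Fisher information alone, Example 2 reaches
$\ve^2\ln^{\nu}(1/\ve)$ for every $\nu>1$, and no injective Lipschitz model
reaches $\nu=1$.

\subsection{Posterior distributions}

For the model $M_\kappa$ with $\kappa>0$ and the real step, the drift $D$
reaches the level $\ve^2$ only at a distance of order $\ve^{2/(1+\kappa)}$ from
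$\vt_0$. This is much larger than the error of the pseudo-MLE, which suggests
that the posterior does not share the improvement of Example 1. The next
theorem confirms this for all models and priors.

\begin{theorem}
\label{T3}
Let Conditions ${\cal M}$ hold and let $\pi$ be any prior distribution. Suppose
that the posterior contracts at the rate $\ve^\gamma$, $2/3\le\gamma\le1$, on a
smooth family, and at the rate $\ve^{\gamma'}$, $\gamma'>0$, on the step. Then
\begin{equation}
\label{front}
\frac1\gamma+\frac2{\gamma'}\ge\frac52 .
\end{equation}
In particular, $\gamma'=2$ is impossible for $\gamma>2/3$. Every pair with
$2/3\le\gamma<1$ and equality in \eqref{front} is attained by one of the models
$M_\kappa$ with the uniform prior.
\end{theorem}
{\bf Proof.} Take the interval $\KK$ of Lemma \ref{L1}. Shrink it so that
\eqref{baire} holds for $\vt_\ve^*$ on the step, with
$\varphi(\ve)=\ve^{\gamma'}$. Define $I_i,\vt_i,\Delta_i$ as in the proof of
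that lemma, now for real steps, with $K=3$ and $r=6k\ve^{\gamma'}$. With
probability at least $1/2$ we have $\Delta_0\le-\ve^2\ln2$ and
$\Delta_1\ge\ve^2\ln2$.

Changing the real signal adds $\langle M(\vt),S(\vt_1)-S(\vt_0)\rangle$ to
$Y(\vt)$, and $\|S(\vt_1)-S(\vt_0)\|\le2\sqrt r$. By \eqref{hol} and
\eqref{mon},
\[
2\ve^2\ln2\le2A\,r^{H+1/2}
\]
for all small $\ve$. Hence $\gamma'(H+1/2)\le2$, which is \eqref{front}.

For $M_\kappa$ put $\gamma=2/(3-2\kappa)$ and $\gamma'=2/(1+\kappa)$. These
values give equality in \eqref{front}. Use \eqref{U} with $\phi=\ve^\gamma$,
$q=2$ for the linear signal, and with $\phi=\ve^{\gamma'}$, $q=1+\kappa$ for
the step. In both cases, for $\ve\le1$,
\[
\ve^{-2}[Y(\vt_0+\phi v)-Y(\vt_0)]=\ve^{-2}\phi^q\,[\tau U(v)-d(v)],
\]
where $\ve^{-2}\phi^q\ge1$, $0<\tau\le\Gamma_\kappa$ and
$c_1|v|^q\le d(v)\le c_2|v|^q$, with positive $c_1,c_2$ not depending on $\ve$.

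Note that $q>H+1/4$. On the event $\{\zeta\le z\}$ the expression in brackets
is at least $-C_z=-\Gamma_\kappa z-c_2$ for $|v|\le1$. It is at most
$-C_z-c_1|v|^q/2$ for $|v|\ge v_z$, where $v_z$ does not depend on $\ve$. So on
this event, for small $\ve$ and $K\ge v_z$,
\[
\Pi_\ve\bigl(|\vt-\vt_0|>K\phi\bigr)\le\int_{|v|>K}e^{-c_1|v|^q/2}\,\dd v .
\]
Lemma \ref{L3} now gives both rates. \hfill$\square$

\subsection{Discussion}

The lower bounds hold for any continuous function $c$ in \eqref{Y}. They
therefore apply to every contrast of this form for which Conditions ${\cal M}$
and ${\cal S}$ hold. The trajectory fitting estimator considered in \cite{CKT}
has such a contrast, with $M(\vt,t)$ replaced by
$\int_t^T\!\int_0^sM(\vt,v)\,\dd v\,\dd s$.

Apart from its continuity in $L_2$, the step enters the lower bounds only
through the estimate $|S(x,t)-S(x+h,t)|\le2\cdot\1_{\{x\le t\le x+h\}}$. So
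they extend to the signals $S_-(t)\1_{\{t<\vt\}}+S_+(t)\1_{\{t\ge\vt\}}$ with
$|S_+-S_-|\le\delta$. The bound of Lemma \ref{L5} is then multiplied by
$\delta/2$, and $16$ is replaced by $4\delta^2$ in the lower bound of Theorem
\ref{T1}.

Several questions are left open. We have found $L_p(\gamma)$ only to first
order as $\gamma\to1$, and we do not know the best model for a fixed $\gamma$.
Theorem \ref{T3} concerns the spread of the posterior, and its mean may
converge faster. Finally, the proofs use that the model has one parameter and
does not depend on $\ve$. A model with a nuisance parameter can contain both
the step and the linear signal. It would be interesting to know whether a
finite-dimensional model can have both optimal rates when the shapes of the
real signals are unknown.

\end{document}
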